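\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{booktabs}
\usepackage{amssymb,amsfonts,mathtools}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Decoder-free Optimality Proof for Heterogeneity-aware Gradient Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient coding lets a master recover a sum of partial gradients although some workers never answer. For $k$ data partitions, $s$ stragglers and workers with rates $c_1,\ldots,c_m$, Wang, Guo, Tang, Li and Li proved that a random code with loads proportional to the rates attains, with probability $1$, the least possible worst-case time $(s+1)k/\sum_i c_i$. Existing proofs of this type obtain a decoder for each straggler pattern and need a separate argument for the lower bound. In this paper, we read both bounds from one equivalence: a code finishes by time $t$ if and only if every affine combination of its columns has at least $s+1$ non-zero entries among the workers that finish by time $t$. The only other ingredient is that a random vector misses a fixed proper subspace. The proof applies to the original random algorithm and uses no decoder, interpolation or coding theorem. It also removes the assumptions on the rates and covers the group-based variant of the scheme.
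\end{abstract}

\section{Introduction}
In synchronous distributed training, a master cannot take a step until it knows the gradient over the whole dataset. A few slow or failed workers, called stragglers, can therefore hold up the entire cluster. Tandon et al.\ \cite{tandon} showed how to tolerate $s$ stragglers by storing each data partition at $s+1$ workers and letting each worker send one linear combination of its partial gradients.

When the workers run at different rates, equal loads waste the fast machines. Wang et al.\ \cite{wang} make the loads proportional to the rates and derive the coefficients from a random matrix $\C$. Their main theorem \cite[Theorem 5]{wang} says that, with probability $1$, the resulting code tolerates any $s$ stragglers and has the least worst-case computation time among all linear codes that do so.

We give a simpler proof by asking when recovery is impossible. This happens exactly when some partial gradients with sum $1$ make all received messages zero, so that the master cannot tell them from the zero input. Their message vector $\by$ is an affine combination of the columns of the coding matrix. Thus we only have to count the non-zero entries of such vectors $\by$. The columns themselves give the lower bound. For the upper bound, each $\by$ of the random code solves $\C\by=\one$, and this system has no solution with $s$ or fewer non-zero entries.

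This paper makes the following contributions:
\begin{itemize}
\item We give a self-contained proof of the main theorem of \cite{wang}, for the same algorithm and distribution, in which one lemma yields robustness, the upper bound and the lower bound.
\item We show that the argument gives the exact optimum for arbitrary rates, where the proportional loads may be fractional or exceed $k$.
\item We obtain the robustness and optimality of the group-based scheme of \cite{wang} from the same lemma.
\end{itemize}

Section II reviews earlier proofs. Section III sets up the problem and proves the equivalence. The main theorem is proved in Section IV, and the group-based scheme is treated in Section V. Section VI compares the proofs, and Section VII concludes.

\section{Related Work}
We first discuss proofs for particular gradient codes, and then the general ideas that we borrow.

The cyclic code of \cite{tandon} is a random construction for equal loads. The observation that each partition needs $s+1$ copies, which underlies our lower bound, is from that paper. The model with unequal rates, the algorithms analyzed below and their optimality are due to \cite{wang}.

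Another line of work is deterministic. Raviv et al.\ \cite{raviv} use cyclic MDS codes. Halbawi et al.\ \cite{halbawi} take the columns of the coding matrix to be evaluations of polynomials with constant term $1$, and decode by interpolation. Jahani-Nezhad and Maddah-Ali \cite{jahani} give a polynomial code for any data placement. Its verification is the shortest earlier achievability proof that we know. Recently, W\"ullner, Hofmeister and Massny \cite{wullner} treated arbitrary placements through nested MDS codes and the minimum distance of the column space, which is the analysis closest to ours. These works do not analyze the random algorithm of \cite{wang}.

The ideas we use are not new in themselves. Certifying by a vector that a set of rows does not span a target is the standard duality for span programs \cite{karchmer}. A minimum distance taken only between inputs with different function values was used for network computation by Wei, Xu and Ge, who also applied it to heterogeneous gradient coding \cite{wei}. Treating the target as one more vector in general position is familiar from secret sharing \cite{brickell,massey}. What we add is the use of this duality as an exact description of the computation time, and the short proof that results. No cited result is assumed in our proofs.

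\section{Problem Formulation}

\subsection{The Framework}
We use the model of \cite{wang}. There are $m$ workers, indexed by $[m]=\{1,\ldots,m\}$, and $k\geq1$ data partitions with partial gradients $\mathbf{g}_1,\ldots,\mathbf{g}_k$. The master wants $\sum_j\mathbf{g}_j$. Worker $i$ computes $c_i>0$ partial gradients per unit time. An unknown set $\cS$ of at most $s$ workers never answers, where $0\leq s<m$.

\subsection{Gradient Coding Strategy}
A \emph{strategy} is a matrix $\B\in\mathbb{R}^{m\times k}$ with rows $\bb_1,\ldots,\bb_m$. Worker $i$ sends $\sum_jB_{ij}\mathbf{g}_j$ at time $\|\bb_i\|_0/c_i$, where $\|\cdot\|_0$ counts non-zero entries. A set $I\subseteq[m]$ \emph{decodes} if
\begin{equation*}
\one_{1\times k}\in\spn\{\bb_i\mid i\in I\}.
\end{equation*}
The strategy is \emph{robust to $s$ stragglers} if every set of $m-s$ workers decodes. This is Condition 1 of \cite{tandon,wang}.

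\subsection{The Computation Time}
The workers that finish by time $t\geq0$, unless they straggle, form the set
\begin{equation*}
F_t=\{i\in[m]\mid\|\bb_i\|_0\leq c_it\}.
\end{equation*}
The worst-case computation time $T(\B)$ is the least $t$ such that $F_t\setminus\cS$ decodes for every $\cS$ with $|\cS|\leq s$. We put $T(\B)=\infty$ if there is no such $t$. Thus $\B$ is robust exactly when $T(\B)<\infty$, and the problem of \cite{wang}, which is to minimize $T$ over robust strategies, reads
\begin{equation}\label{eq:problem}
\min_{\B\in\mathbb{R}^{m\times k}}T(\B).
\end{equation}

We describe $T(\B)$ through the affine combinations of the columns of $\B$,
\begin{equation*}
\aff(\B)=\{\B\bx\mid\bx\in\mathbb{R}^k,\ x_1+\cdots+x_k=1\}.
\end{equation*}

\begin{lemma}\label{lem:count}
For any strategy $\B$ and any real $t\geq0$, we have $T(\B)\leq t$ if and only if every $\by\in\aff(\B)$ has at least $s+1$ non-zero entries in $F_t$.
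\end{lemma}
\begin{proof}
A vector lies outside a subspace exactly when some linear form is $1$ on the vector and $0$ on the subspace. So a set $I$ fails to decode exactly when some $\bx$ has $\one_{1\times k}\bx=1$ and $\bb_i\bx=0$ for all $i\in I$, that is, when some $\by\in\aff(\B)$ vanishes on $I$. Hence $T(\B)>t$ exactly when some $\by\in\aff(\B)$ vanishes on $F_t\setminus\cS$ for some $\cS$ with $|\cS|\leq s$, which says that $\by$ has at most $s$ non-zero entries in $F_t$.
\end{proof}

\section{Heterogeneity-aware Gradient Coding Strategy}
We recall the construction of \cite{wang} and then apply Lemma~\ref{lem:count} once in each direction.

\subsection{The Design}
Call integer loads $n_1,\ldots,n_m$ \emph{admissible} if $0\leq n_i\leq k$ and $\sum_in_i=(s+1)k$. Given such loads, write the list $1,\ldots,k$ out $s+1$ times in a row, cut it into consecutive blocks of lengths $n_1,\ldots,n_m$, and give block $i$ to worker $i$. A block of length at most $k$ has no repeated entry, so partition $j$ goes to a set $H_j$ of exactly $s+1$ workers. This is the cyclic allocation of \cite{wang}. The coefficients are chosen by Alg.~\ref{alg:code}, which is \cite[Algorithm 1]{wang} in vector notation.

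\begin{algorithm}[htbp]
\caption{The random code of \cite{wang}}
\label{alg:code}
\hspace*{0.02in}{\bf Input:} $H_1,\ldots,H_k\subseteq[m]$, each of size $s+1$\\
\hspace*{0.02in}{\bf Output:} $\B$
\begin{algorithmic}[1]
\State $\bv_0=\one_{(s+1)\times1}$
\State draw the columns $\bv_1,\ldots,\bv_m$ of $\C$ independently and uniformly from $(0,1)^{s+1}$
\For{$j$ in $[k]$}
\State solve $\C\by=\bv_0$ with $y_i=0$ for $i\notin H_j$
\State make $\by$ the $j$-th column of $\B$
\EndFor
\State \textbf{return} $\B$
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $s=1$ and $k=5$, and take three workers with loads $3,3,4$. The blocks are $123$, $451$ and $2345$. For $\bv_i=\frac16(1,i+1)^T$ the algorithm returns
\begin{equation*}
\B=\begin{bmatrix}
12&9&9&0&0\\
-6&0&0&18&18\\
0&-3&-3&-12&-12
\end{bmatrix}.
\end{equation*}
Every column, and hence every $\by\in\aff(\B)$, satisfies $y_1+y_2+y_3=6$ and $y_1+2y_2+3y_3=0$. These equations force two non-zero entries, so $\B$ tolerates one straggler.
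\end{example}

\begin{lemma}\label{lem:random}
With probability $1$, any $s+1$ of the vectors $\bv_0,\bv_1,\ldots,\bv_m$ are linearly independent.
\end{lemma}
\begin{proof}
Otherwise, as $\bv_0\neq\mathbf{0}$, some $\bv_i$ with $i\geq1$ lies in the span of at most $s$ earlier vectors. Given $\bv_0,\ldots,\bv_{i-1}$, there are finitely many such spans and each has volume zero in $\mathbb{R}^{s+1}$, so this has probability $0$.
\end{proof}

\begin{theorem}\label{thm:robust}
For any admissible loads, with probability $1$, Alg.~\ref{alg:code} is well defined and its output satisfies $T(\B)\leq\max_in_i/c_i$. In particular, $\B$ is robust to $s$ stragglers.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:random}, each system in the algorithm has a unique solution, and $\bv_0$ is not a combination of $s$ or fewer columns of $\C$. Every column of $\B$ solves $\C\by=\bv_0$. Hence so does every $\by\in\aff(\B)$, which therefore has at least $s+1$ non-zero entries. Apply Lemma~\ref{lem:count} with $t=\max_in_i/c_i$, for which $F_t=[m]$.
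\end{proof}

The proof also shows that each column has $s+1$ non-zero entries, so $\B$ has exactly the prescribed support.

\subsection{Optimality}
The following is the main theorem of \cite{wang}, with the standing assumption of that paper written out.

\begin{theorem}\label{thm:main}
Let $\tau=(s+1)k/\sum_ic_i$, and suppose that each $n_i=c_i\tau$ is an integer not exceeding $k$. With probability $1$, the output of Alg.~\ref{alg:code} for these loads is an optimal solution of (\ref{eq:problem}), and its computation time is $\tau$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:robust}, the output has time at most $\tau$. Now let $\B$ be any strategy with $t=T(\B)<\infty$. Its $k$ columns lie in $\aff(\B)$, so by Lemma~\ref{lem:count} each has at least $s+1$ non-zero entries in $F_t$. Counting these entries by rows gives
\begin{equation*}
(s+1)k\leq\sum_{i\in F_t}\|\bb_i\|_0\leq t\sum_{i=1}^mc_i,
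\end{equation*}
that is, $t\geq\tau$.
\end{proof}

This completes the proof of the main theorem. If the proportional loads are not admissible, the same count still finds the optimum. Some admissible loads always exist, because $s<m$.

\begin{corollary}\label{cor:rates}
For arbitrary positive rates, the optimal value of (\ref{eq:problem}) is the minimum of $\max_in_i/c_i$ over admissible loads. For any minimizing loads, Alg.~\ref{alg:code} attains it with probability~$1$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:robust} gives the upper bound. If $t=T(\B)<\infty$, use Lemma~\ref{lem:count} to mark $s+1$ non-zero entries in $F_t$ in each column. The numbers $n_i$ of marks in the rows are admissible loads with $n_i\leq c_it$.
\end{proof}

\section{Group-based Coding Scheme}
The second scheme of \cite{wang} allows the master to stop early when certain sets of workers have answered. Fix an allocation as in Section IV. A \emph{group} is a set of workers that together hold each partition exactly once. Let $\mathcal{G}_1,\ldots,\mathcal{G}_P$ be pairwise disjoint groups. Each partition then has $s+1-P\geq0$ holders outside the groups.

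A worker in a group uses the coefficient $1$ for each of its partitions. The rows of the remaining workers are produced by Alg.~\ref{alg:code} with $s-P$ in place of $s$. If $P=s+1$, those workers hold no data and their rows are zero. Since counts of non-zero entries add over disjoint sets of workers, Lemma~\ref{lem:count} gives \cite[Theorem 6]{wang} directly.

\begin{theorem}
With probability $1$, the group-based strategy satisfies $T(\B)\leq\max_in_i/c_i$. Hence it is robust to $s$ stragglers, and it is optimal for the loads of Theorem~\ref{thm:main} or Corollary~\ref{cor:rates}.
\end{theorem}
\begin{proof}
In every column of $\B$, the entries of a group sum to $1$. The same then holds for every $\by\in\aff(\B)$, so $\by$ has a non-zero entry in each of the $P$ groups. If $P\leq s$, the proof of Theorem~\ref{thm:robust}, applied to the remaining rows, shows that with probability $1$ every such $\by$ has at least $s+1-P$ further non-zero entries. Apply Lemma~\ref{lem:count} with $t=\max_in_i/c_i$.
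\end{proof}

\section{Comparison of Proofs}
Table~\ref{tab:compare} lists the steps by which each approach establishes robustness. To reach the optimal time, each of the three earlier approaches needs a lower bound from a separate argument.

\begin{table}[htbp]
\centering
\caption{Steps used to prove robustness}
\label{tab:compare}
\begin{tabular}{p{0.17\columnwidth}p{0.50\columnwidth}p{0.16\columnwidth}}
\toprule
Proof & Steps & Treats the random $\C$\\
\midrule
\cite{wang} & Two properties of $\C$, a probability argument for each, a normalized decoder & Yes\\[2pt]
\cite{halbawi,jahani} & Polynomials with prescribed roots, interpolation & No\\[2pt]
\cite{wullner} & Two nested MDS codes, minimum distance, a reconstruction vector, erasure decoding & No\\[2pt]
This paper & Lemmas~\ref{lem:count} and~\ref{lem:random} & Yes\\
\bottomrule
\end{tabular}
\end{table}

\textbf{The original proof.} The argument in \cite{wang} quotes from \cite{tandon} that any $s+1$ columns of $\C$ are independent. It then shows that a non-zero left null vector of any $s$ columns has a non-zero sum, by studying the distribution of the coefficients that express one random row through the others. This sum normalizes the decoder. For the lower bound, it first modifies an optimal strategy by unloading its late workers. In our proof, putting $\bv_0$ at the head of the list makes the second probability argument unnecessary. Lemma~\ref{lem:count} replaces both the decoder and the modification step.

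\textbf{Polynomial codes.} With a lower bound added, these show that some strategy attains $\tau$. They do not show that Alg.~\ref{alg:code} does. Even for this weaker statement, Lemma~\ref{lem:count} supplies the lower bound and removes the interpolation. Indeed, take $B_{ij}=p_j(i)$ with $p_j(z)=\prod_{l\in[m]\setminus H_j}(1-z/l)$, as in \cite{jahani}. An affine combination of the $p_j$ equals $1$ at $0$ and has degree at most $m-s-1$, so it is non-zero at $s+1$ or more points of $[m]$.

\textbf{Minimum distance.} The criterion of \cite{wullner} asks that the full set of workers decode and that every non-zero vector in the column space have at least $s+1$ non-zero entries. This is sufficient for robustness but not necessary. For example, the strategy with rows $(1,1)$, $(1,1)$, $(1,0)$ tolerates one straggler, although its columns differ in only one entry. Passing from the column space to $\aff(\B)$ replaces the two requirements by one and makes it necessary as well. This is why a single lemma can give both bounds.

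\section{Conclusion}
The worst-case time of a gradient code is determined by the non-zero entries of the affine combinations of its columns. This description reduces the optimality of heterogeneity-aware gradient coding to one general-position statement and one count. The same two steps handle arbitrary rates and the group-based scheme.

\begin{thebibliography}{10}

\bibitem{tandon}
R.~Tandon, Q.~Lei, A.~G. Dimakis, and N.~Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' in \emph{Proc. ICML}, 2017, pp.~3368--3376.

\bibitem{wang}
H.~Wang, S.~Guo, B.~Tang, R.~Li, and C.~Li, ``Heterogeneity-aware gradient coding for straggler tolerance,'' arXiv:1901.09339, 2019.

\bibitem{raviv}
N.~Raviv, I.~Tamo, R.~Tandon, and A.~G. Dimakis, ``Gradient coding from cyclic MDS codes and expander graphs,'' arXiv:1707.03858, 2017.

\bibitem{halbawi}
W.~Halbawi, N.~Azizan, F.~Salehi, and B.~Hassibi, ``Improving distributed gradient descent using Reed--Solomon codes,'' in \emph{Proc. IEEE ISIT}, 2018, pp.~2027--2031.

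\bibitem{jahani}
T.~Jahani-Nezhad and M.~A. Maddah-Ali, ``Optimal communication-computation trade-off in heterogeneous gradient coding,'' arXiv:2103.01589, 2021.

\bibitem{wullner}
A.~W\"ullner, C.~Hofmeister, and L.~Massny, ``A unifying perspective on Byzantine-resilient gradient coding,'' arXiv:2612.48108.

\bibitem{karchmer}
M.~Karchmer and A.~Wigderson, ``On span programs,'' in \emph{Proc. 8th Structure in Complexity Theory Conference}, 1993, pp.~102--111.

\bibitem{wei}
H.~Wei, M.~Xu, and G.~Ge, ``Linear network coding for robust function computation and its applications in distributed computing,'' arXiv preprint, 2024.

\bibitem{brickell}
E.~F. Brickell, ``Some ideal secret sharing schemes,'' in \emph{Proc. EUROCRYPT '89}, pp.~468--475.

\bibitem{massey}
J.~L. Massey, ``Minimal codewords and secret sharing,'' in \emph{Proc. 6th Joint Swedish--Russian International Workshop on Information Theory}, 1993, pp.~276--279.

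\end{thebibliography}
\end{document}
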